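# Calibration by exact subsampling: two-phase estimation without positivity, independence or a root-N rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu (2024) proved that calibrated Z-estimators are asymptotically linear under two-phase sampling. The theorem requires independent subjects, sampling probabilities bounded away from zero, a fixed number of bounded auxiliary variables, and bounded estimating functions that form a Donsker class. This article removes these restrictions. We construct a random subset of the phase II sample that has exactly a prescribed Poisson sampling law and also carries the phase I information. Any estimator with a linear expansion under that law then has a calibrated version. The population may be dependent or fixed, the rate may be arbitrary, and the parameter may be a function. The number of auxiliary variables may be of any smaller order than the subsample size, and this order is sharp. For Z-estimators we obtain one set of nonnegative weights that attains the optimal augmented variance, without smoothness assumptions or a lower bound on the sampling probabilities. For Hu's own raking estimator, we replace that lower bound by a tail condition with sharp exponent 4/3.

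## 1 Introduction

Limit theorems for complex designs are usually obtained by repeating a complete-data proof with weights inserted. The result inherits the assumptions of that proof and adds others to control the weights. This article instead builds the design and the auxiliary information into a subsample whose law is known exactly. Results about that law can then be used without reopening their proofs.

In a two-phase study, an inexpensive variable $V$ is recorded for $N$ subjects. The full vector $X$ is recorded only when a selection indicator $R$ equals one, which happens with known probability $\pi_0(V)$. Calibration (Deville and Särndal, 1992) uses a vector $\tilde V$ of $q$ phase I variables to recover part of the lost precision. Theorem 3.9 of Hu (2024) shows that the calibrated Z-estimator satisfies

$$
\dot\Psi_0\sqrt N(\hat\alpha^c-\alpha_0)=-\mathbb G_N\Big[\psi_{\alpha_0}+\Big(\frac R{\pi_0}-1\Big)(\psi_{\alpha_0}-\Pi_0\psi_{\alpha_0})\Big]+o_p(1). \tag{1.1}
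$$

Here $\psi_\alpha$ is the estimating function, $\dot\Psi_0$ is the derivative of its mean, and $\Pi_0$ is least squares projection on $\tilde V$.

A cohort study can fall outside this theorem in several ways. Its members may be related, and some may have very small selection probabilities. It may have thousands of phase I variables. The target may be a curve estimated from a small part of the cohort, at a rate slower than $\sqrt N$.

Weighted Z-theorems were given by Breslow and Wellner (2007), Saegusa and Wellner (2013), and Han and Wellner (2021). The last two treat calibration and dependent selection, and Saegusa and Wellner allow slowly converging nuisance parameters. Both assume independent subjects, fixed $q$ and selection probabilities bounded below. The optimal replacement for $\Pi_0\psi$ is $E(\psi\mid V)$ (Robins, Rotnitzky and Zhao, 1994). It can be reached by fitting regressions (Chernozhukov et al., 2018; Qiu et al., 2026) or by sieve calibration under smoothness (Chan, Yam and Zhang, 2016). For an average treatment effect, Ma, Wu and Zhang (2026) allow $o(\sqrt N)$ calibration constraints, and Lu, Yang and Wang (2023) allow many more covariates by explicit debiasing. Xu, Witten and Shojaie (2025) improve a general Euclidean estimator with unlabeled data. They need an estimate of its influence function within a Donsker class, and smoothness for efficiency.

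Our results cover three problems.

1. **General estimators and populations.** Theorem 3.2 gives the analogue of (1.1) for function-valued estimators, under arbitrary dependence between subjects and at any rate. It rests on a finite-sample coupling, Theorem 3.1.
2. **Optimal Z-estimation.** Theorem 3.6 gives (1.1) with $E(\psi\mid V)$ in place of $\Pi_0\psi$, for unbounded $\psi$ and $1/\pi_0$.
3. **Raking.** Theorem 3.7 proves (1.1) for Hu's estimator under a sharp tail condition. Finiteness of $E\pi_0^{-1/3}$ suffices for that condition, although ordinary weighting can already lose the root-$N$ rate when $E\pi_0^{-1}=\infty$ (see Khan and Tamer, 2010).

Several ingredients have earlier sources. Repeated subsampling to undo a design is the inverse sampling of Hinkins, Oh and Scheuren (1997) and Rao, Scott and Benhin (2003). Balancing vectors by a walk with a Gaussian stationary law is due to Liu, Sah and Sawhney (2021), and Metropolis-type walks appear in Aden-Ali (2026) and Altschuler and Tikhomirov (2026). The independence of our walk's output is analogous to Burke's (1956) theorem for queues. Medians over random splits are used by Chernozhukov et al. (2018). The new step is a coupling that keeps the subsample law exact while performing calibration.

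Section 2 describes the parameter. Section 3 gives the construction and the theorems. Section 4 works through an example, and Section 5 discusses the limits of the approach.

## 2 A Subsampling System

### 2.1 Parameter as a functional

The target $\alpha_0$ belongs to $\ell^\infty(H)$, where $H$ is any set. We write $\alpha h$ for the coordinate at $h$ and $\|\cdot\|_H$ for the supremum norm. The target may depend on $N$ and on the phase I population. In Z-estimation it solves $P\psi_{\alpha,h}=0$ for all $h$, over $\alpha\in\mathbb L_0\subset\ell^\infty(H)$, where $P$ is the law of $X$.

A sequence $W_N$ in $\ell^\infty(H)$ is asymptotically tight if and only if two properties hold (van der Vaart and Wellner, 1996, henceforth VW, Theorem 1.5.6). First, each coordinate is $O_p(1)$. Second, for all $\epsilon,\delta>0$ there is a finite partition of $H$ such that

$$
\limsup_N\Pr(W_N\text{ oscillates by more than }\epsilon\text{ on some cell})<\delta. \tag{2.1}
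$$

Coordinates of estimators are assumed measurable. Statements about suprema use outer probability on the canonical sample space. Upper bounds of this kind pass to any sample with the same law, by evaluating a measurable majorant on it.

## 3 Data Structures and Assumptions

**For general populations**, we assume only the following.

**A.1.** The population $\mathcal W=(X_i,V_i)_{i\le N}$ has any joint law, which may be degenerate and may change with $N$. Given $\mathcal W$, the $R_i$ are independent Bernoulli$(\pi_i)$. The $\pi_i\in(0,1]$ are known functions of the phase I data.

From the phase I data the analyst chooses vectors $\tilde V_i\in\mathbb R^q$ and numbers $c_i\in(0,\pi_i/2]$. The *reference design* selects units independently with probabilities $c_i$, given $\mathcal W$. Put

$$
\kappa_i=c_i(1-c_i),\qquad \omega_i=\frac{1-c_i}{c_i},\qquad \|x\|^2=\sum_i\omega_ix_i^2\quad(x\in\mathbb R^N).
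$$

Let $L=\{(\beta^T\tilde V_i)_{i\le N}:\beta\in\mathbb R^q\}$, and let $\hat\Pi$ be the orthogonal projection on $L$ in this norm. The construction also uses a tuning constant $\lambda\ge1$.

**For independent subjects**, some results add two assumptions.

**A.2.** The $(X_i,V_i)$ are i.i.d. with a fixed law $Q$, and $X$ is Euclidean. We have $\pi_i=\pi_0(V_i)$ and $c_i=c(V_i)$ for fixed functions, with $c/\pi_0$ bounded away from zero.

The choice $c=\pi_0/2$ is always allowed. We write $\omega=(1-c)/c$ and let $Q$ also denote expectations involving $R$. The empirical measure and process are $\mathbb P_N$ and $\mathbb G_N$.

**A.3.** The coordinates of $\tilde V=\tilde V(V)$ lie in $L_2(\omega Q)$, we take $\lambda=(N/q)^{1/10}$, and one of the following holds.

- (a) $\tilde V$ is fixed and $Q\omega\tilde V\tilde V^T$ is nonsingular. In this case $\Pi$ denotes projection on its span in $L_2(\omega Q)$.
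- (b) $\tilde V$ consists of the first $q$ terms of a sequence whose span is dense among the functions of $V$ in $L_2(\omega Q)$. Also $q\to\infty$ and $q=o(N)$. In this case $\Pi f=E(f\mid V)$, computed from a regular conditional distribution.

If $c$ is constant, the projection in (a) is Hu's $\Pi_0$. If the $\sigma$-field of $V$ is countably generated, one sequence satisfies (b) for every $Q$. It suffices to list the indicators of $C\cap\{c\ge1/k\}$, for $k\ge1$ and $C$ in a countable generating algebra. In both cases we write

$$
\chi_f=f+(R/\pi_0-1)(f-\Pi f).
$$

### 3.1 Estimator Construction

Let $v_i^T$ be the rows of a matrix whose columns form an orthonormal basis of $L$, so that $\sum_i\omega_iv_iv_i^T=I$. Write $|\cdot|$ for Euclidean length and define

$$
a_i=\lambda v_i/c_i,\qquad \tau_i=\min(1,|a_i|),\qquad \|x\|_\tau^2=\sum_i\tau_i\omega_ix_i^2 .
$$

Since $\kappa_i/c_i^2=\omega_i$,

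$$
\sum_i\kappa_i\tau_i^2\le\lambda^2q. \tag{3.1}
$$

Let $\varphi$ be the standard normal density in dimension $\dim L$, and put

$$
\rho_i^\pm(z)=\{1-\varphi(z\pm a_i)/\varphi(z)\}_+,\qquad g_i=\rho_i^+-\rho_i^-.
$$

For each $i$ and $z$, the following table defines a law for a pair $(A,S)$.

| | $S=0$ | $S=1$ |
|---|---|---|
| $A=0$ | $(1-c_i)^2+\kappa_i\rho_i^-(z)$ | $\kappa_i\{1-\rho_i^-(z)\}$ |
| $A=1$ | $\kappa_i\{1-\rho_i^+(z)\}$ | $c_i^2+\kappa_i\rho_i^+(z)$ |

Under this law $A=1$ has probability $c_i$, and $S=1$ has probability $p_i(z)=c_i+\kappa_ig_i(z)$.

**One subsample** is produced in three steps. All draws are independent given the data.

1. Draw $\xi_i$ uniformly from $(0,\pi_i]$ if $R_i=1$, and from $(\pi_i,1]$ otherwise. Draw $\xi_i'$ uniformly from $(0,1)$.
2. Draw a uniform ordering $i_1,\dots,i_N$ of the units and a starting state $\zeta_0\sim\varphi$.
3. At step $k$, put $i=i_k$ and $z=\zeta_{k-1}$. Set $S_i=1\{\xi_i\le p_i(z)\}$. Set $A_i=1$ if $\xi_i'$ is at most the table's conditional probability of $A=1$ given $S=S_i$, and $A_i=0$ otherwise. Move to $\zeta_k=z+a_i(A_i-S_i)$.

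The subsample is $\{i:S_i=1\}$. It uses no phase II measurement and costs $O(Nq)$ operations once the basis is known. We repeat the procedure to obtain $S^{(1)},\dots,S^{(B)}$, where $B=B_N\to\infty$ at any rate.

**For a general estimator**, let $T(S)\in\ell^\infty(H)$ be computed from the phase I data and the subsample $S$. Define $\tilde\alpha h$ as the $\lceil B/2\rceil$th smallest of $T(S^{(1)})h,\dots,T(S^{(B)})h$.

**For a Z-estimator**, define

$$
w_i=\frac1{Bc_i}\sum_{b=1}^BS_i^{(b)},\qquad \mathbb P_N^wf=\frac1N\sum_iw_if(X_i).
$$

Let $\hat\alpha^w$ be any estimator with $\|\mathbb P_N^w\psi_{\hat\alpha^w}\|_H=o_p(N^{-1/2})$.

**Hu's raking estimator** $\hat\alpha^c$ is defined in the same way from $\mathbb P_N^cf=\mathbb P_N\{(R/\pi_0)\exp(-\hat\gamma^T\tilde V)f\}$, where $\hat\gamma$ solves $\mathbb P^c_N\tilde V=\mathbb P_N\tilde V$.

### 3.2 Conditions as Components

Z-estimators will use five conditions.

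① The class $\{\psi_{\alpha,h}:\alpha\in\mathbb L_0,h\in H\}$ is Glivenko–Cantelli and has an integrable envelope.

② $P\psi_{\alpha_0}=0$, and $\inf_{\|\alpha-\alpha_0\|_H\ge\epsilon}\|P\psi_\alpha\|_H>0$ for each $\epsilon>0$.

③ For some $\delta>0$, the class $\{R\psi_{\alpha,h}/\pi_0:\|\alpha-\alpha_0\|_H<\delta,\ h\in H\}$ is Donsker.

④ The map $\alpha\mapsto P\psi_\alpha$ has a Fréchet derivative $\dot\Psi_0$ at $\alpha_0$ that is continuously invertible on its range.

⑤ $\sup_hQ\{(\psi_{\alpha,h}-\psi_{\alpha_0,h})^2/\pi_0\}\to0$ as $\alpha\to\alpha_0$.

Hu's assumptions imply these. For ③, this follows because a Donsker class with bounded means remains Donsker after multiplication by a bounded function (VW, Example 2.10.10). We call this fact the product rule.

General estimators will use two other conditions instead. For $m,e\in\mathbb R^N$ put

$$
D(m,e)=\inf_{\ell\in L}\Big\{\|m-\ell\|+\frac{\|\ell\|}\lambda+\|\ell\|_\tau\Big\}+\inf_{x\in\mathbb R^N}\Big\{\|e-x\|+\lambda\|\hat\Pi x\|+\lambda\|x\|_\tau\Big\}.
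$$

⑥ When $S$ follows the reference design, $r_N\{T(S)-\alpha_0\}$ is asymptotically tight for some constants $r_N>0$. For each $h$, there are functions $G_h\in\mathbb R$ and $y_h\in\mathbb R^N$ of $\mathcal W$ such that

$$
r_N\{T(S)-\alpha_0\}h=G_h+\sum_i(S_i/c_i-1)y_{ih}+o_p(1).
$$

⑦ For each $h$ we have $y_h=m_h+e_h$, where $m_h,e_h$ are functions of $\mathcal W$ with $D(m_h,e_h)=o_p(1)$. For $x=m_h$ and $x=e_h$, and for every $\epsilon>0$,

$$
\|x\|=O_p(1),\qquad \sum_i\omega_ix_i^21\{|x_i|>\epsilon c_i\}=o_p(1).
$$

The term $G_h$ is the phase I error and need not be Gaussian. The vectors $m_h$ and $e_h$ play the roles of fitted values and residuals. The analyst does not need to know any of them. Corollary 3.3 and Lemma 3.4 verify ⑦ under moment conditions.

### 3.3 Theoretical Tools and Asymptotic Results

Put $S_i^0=1\{\xi_i\le c_i\}$ and $A_i^0=1\{\xi_i'\le c_i\}$. Thus $S^0$ is an ordinary thinning of phase II, while $A^0$ is a fresh sample from all of phase I. The first theorem says that $S$ acts like $A^0$ on fitted values and like $S^0$ on residuals.

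**Theorem 3.1 (Exact calibrated subsampling).** *Under A.1, the following hold conditionally on $\mathcal W$, for every $N$.*

*(a) The $S_i$ are independent Bernoulli$(c_i)$, and $S_i\le R_i$ for all $i$.*

*(b) For all $m,e\in\mathbb R^N$,*

$$
\Big[E\Big\{\sum_i\frac{S_i(m_i+e_i)-A_i^0m_i-S_i^0e_i}{c_i}\Big\}^2\Big]^{1/2}\le6D(m,e).
$$

*Proof.* Given $\mathcal W$, the variables $\xi_i,\xi_i'$ are independent uniforms on $(0,1)$, and $R_i=1\{\xi_i\le\pi_i\}$. Since $p_i\le2c_i\le\pi_i$, we have $S_i\le R_i$. Write $\|\cdot\|_2$ for the root mean square given $\mathcal W$.

*The law of $S$.* Fix the ordering, and suppose unit $i$ is visited from a state with density $\varphi$. Observe that

$$
\varphi(z+a_i)\{1-\rho_i^-(z+a_i)\}=\min\{\varphi(z),\varphi(z+a_i)\}=\varphi(z)\{1-\rho_i^+(z)\}.
$$

The joint density of the new state at $z$ and the event $S_i=1$ is therefore

$$
\varphi(z)\{c_i^2+\kappa_i\rho_i^+(z)\}+\kappa_i\varphi(z+a_i)\{1-\rho_i^-(z+a_i)\}=c_i\varphi(z).
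$$

For $S_i=0$ it is

$$
\varphi(z)\{(1-c_i)^2+\kappa_i\rho_i^-(z)\}+\kappa_i\varphi(z-a_i)\{1-\rho_i^+(z-a_i)\}=(1-c_i)\varphi(z).
$$

By induction, $\zeta_k,S_{i_1},\dots,S_{i_k}$ are independent, with $\zeta_k\sim\varphi$ and the stated Bernoulli laws. This proves (a). It also shows that each $\zeta_k$ is independent of the ordering. We will use

$$
d_i:=\int\rho_i^\pm\varphi=\Pr\{|N(0,1)|\le|a_i|/2\}\le\tau_i,\qquad \int g_i^2\varphi\le\int|g_i|\varphi\le2d_i. \tag{3.2}
$$

Let $\mathcal F_k$ be generated by $\zeta_0$ and by the labels and uniforms used in the first $k$ steps.

*Fitted values.* Let $\ell_i=\beta^Tv_i$, so that $|\beta|=\|\ell\|$. The steps of the walk telescope:

$$
\sum_i\ell_i(A_i-S_i)/c_i=\beta^T(\zeta_N-\zeta_0)/\lambda .
$$

The root mean square of this sum is at most $2\|\ell\|/\lambda$. In visiting order, the $A_i-A_i^0$ are martingale differences. Given the current unit $i$ and state $z$, the table gives

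$$
\Pr(A_i\ne A_i^0)=2|c_i^2+\kappa_i\rho_i^+-c_ip_i|=2\kappa_i\{(1-c_i)\rho_i^++c_i\rho_i^-\}.
$$

The mean of this expression is $2\kappa_id_i$. Hence

$$
\Big\|\sum_i\ell_i(S_i-A_i^0)/c_i\Big\|_2\le2\|\ell\|/\lambda+\sqrt2\,\|\ell\|_\tau. \tag{3.3}
$$

*Residuals.* Fix $x\in\mathbb R^N$ and put $F_i=x_i\kappa_ig_i/c_i$. Given the current unit and state, $S_i-S_i^0$ has mean $\kappa_ig_i$ and second moment $\kappa_i|g_i|$. Martingale orthogonality and (3.2) give

$$
\Big\|\sum_ix_i(S_i-S_i^0)/c_i-\sum_kF_{i_k}(\zeta_{k-1})\Big\|_2\le\sqrt2\,\|x\|_\tau. \tag{3.4}
$$

Let $\|\cdot\|_\varphi$ be the norm of $L_2(\varphi)$ and put $\Gamma^2=\sum_i\|F_i\|_\varphi^2$. Since $\kappa_i\le1/4$, we have $\Gamma^2\le\|x\|_\tau^2/2$.

Let $\bar F_k$ be the average of $F_{i_k},\dots,F_{i_N}$, which is $\mathcal F_{k-1}$-measurable. The terms $(F_{i_k}-\bar F_k)(\zeta_{k-1})$ are martingale differences, each with second moment at most $\Gamma^2/N$. Their sum has root mean square at most $\Gamma$.

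Next, $\zeta_{k-1}$ is independent of the ordering, and $\bar F_k$ is the mean of $N-k+1$ draws without replacement. The variance bound for such a mean, applied in $L_2(\varphi)$, gives

$$
\|\bar F_k(\zeta_{k-1})\|_2=(E\|\bar F_k\|_\varphi^2)^{1/2}\le\frac{\|F\|_\varphi}N+\frac{\Gamma}{\sqrt{N(N-k+1)}},\qquad F=\sum_iF_i .
$$

Summing over $k$ and adding the martingale part, we obtain

$$
\Big\|\sum_kF_{i_k}(\zeta_{k-1})\Big\|_2\le\|F\|_\varphi+3\Gamma. \tag{3.5}
$$

The function $F$ is Lipschitz and has mean zero by (3.2). The Gaussian Poincaré inequality therefore gives $\|F\|_\varphi^2\le\int|\nabla F|^2\varphi$. With $s=a_i^Tz$ and $t=|a_i|$, we have $\nabla g_i=u_ia_i$ almost everywhere, where

$$
u_i=\exp(-s-t^2/2)1\{s>-t^2/2\}+\exp(s-t^2/2)1\{s<t^2/2\}.
$$

If $a_i=0$, take $u_i=1$ instead. Always $|u_i-1|\le1$. For $a_i\ne0$, we have $|u_i-1|=|g_i|$ on $\{|s|>t^2/2\}$, and the complement of this set has probability $d_i$. Thus $\int(u_i-1)^2\varphi\le3\tau_i$.

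Now $\nabla F=\lambda\sum_i\omega_ix_iu_iv_i$. With products of vectors taken coordinatewise,

$$
|\nabla F|=\lambda\|\hat\Pi(xu)\|\le\lambda\|\hat\Pi x\|+\lambda\|x(u-1)\|.
$$

Hence $\|F\|_\varphi\le\lambda\|\hat\Pi x\|+\sqrt3\lambda\|x\|_\tau$. Together with (3.4), (3.5) and $\lambda\ge1$, this yields

$$
\Big\|\sum_ix_i(S_i-S_i^0)/c_i\Big\|_2\le\lambda\|\hat\Pi x\|+6\lambda\|x\|_\tau. \tag{3.6}
$$

*Conclusion.* Each of $S,S^0,A^0$ follows the reference design. Replacing $\ell$ by $m$ on the left of (3.3) therefore costs at most $2\|m-\ell\|$. Replacing $x$ by $e$ on the left of (3.6) costs at most $2\|e-x\|$. Adding the two bounds and taking infima proves (b). ∎

We can now state the main theorem.

**Theorem 3.2 (Calibration of general estimators).** *Under A.1, ⑥ and ⑦, the sequence $r_N(\tilde\alpha-\alpha_0)$ is asymptotically tight in $\ell^\infty(H)$. For each $h$,*

$$
r_N(\tilde\alpha-\alpha_0)h=G_h+\sum_i\Big(\frac{R_i}{\pi_i}-1\Big)e_{ih}+o_p(1). \tag{3.7}
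$$

*Proof.* Put $W_b=r_N\{T(S^{(b)})-\alpha_0\}$, and let $\mu_h$ be the right side of (3.7) without its remainder. By Theorem 3.1(a), condition ⑥ applies to each $W_b$. By Theorem 3.1(b) and ⑦,

$$
W_1h=\mu_h+Y_h+o_p(1),\qquad Y_h=\sum_i\Big(\frac{S_i^0}{c_i}-\frac{R_i}{\pi_i}\Big)e_{ih}+\sum_i\Big(\frac{A_i^0}{c_i}-1\Big)m_{ih}. \tag{3.8}
$$

Given $(\mathcal W,R)$, the $2N$ terms of $Y_h$ are independent and centered. They are bounded by $|e_{ih}|/c_i$ and $|m_{ih}|/c_i$. Their second moments given $\mathcal W$ are at most $\omega_ie_{ih}^2$ and $\omega_im_{ih}^2$. By ⑦ and Markov's inequality, the conditional variance $s_h^2$ of $Y_h$ is $O_p(1)$, and its conditional Lindeberg sums are $o_p(1)$.

Lindeberg's theorem now shows that the law of $W_1h$ given $(\mathcal W,R)$ is within $o_p(1)$ of $N(\mu_h,s_h^2)$ in Lévy distance. The replicates are conditionally i.i.d. and $B\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the Lévy distance $\Delta_h$ between this normal law and the empirical law of $W_1h,\dots,W_Bh$ is also $o_p(1)$. As $s_h=O_p(1)$, the empirical median is $\mu_h+o_p(1)$. This is (3.7).

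For tightness, fix $\epsilon,\delta>0$. Choose $K$ with $\limsup\Pr(\|W_1\|_H>K)<\delta/4$. By Markov's inequality, outside an event of limiting probability at most $\delta$, at least three quarters of the replicates have norm at most $K$. In that case, whenever $\Delta_h<1/24$, the law $N(\mu_h,s_h^2)$ gives mass at least $2/3$ to $[-K-1,K+1]$. This forces $s_h\le2(K+1)$.

Let $\Phi$ be the standard normal distribution function. Choose $0<\eta<\min(\epsilon,1/24)$ with $2(K+1)\Phi^{-1}(1/2+2\eta)\le\epsilon$. Take a partition satisfying (2.1) for $W_1$ with bound $\eta\delta$, and pick a point $h_j$ in each cell. Outside a further event of limiting probability at most $\delta$, at most $\eta B$ replicates oscillate by more than $\epsilon$ on some cell, and $\Delta_{h_j}<\eta$ for every $j$.

For $h$ in the cell of $h_j$, the median at $h$ then lies within $\epsilon$ of the interval between the empirical $1/2-\eta$ and $1/2+\eta$ quantiles at $h_j$. Both quantiles lie within $2\epsilon$ of $\mu_{h_j}$. The median process therefore oscillates by at most $6\epsilon$ on every cell. Its norm is at most $K$, so it is asymptotically tight. ∎

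**Corollary 3.3 (Many auxiliary variables in an arbitrary population).** *Assume A.1 with all $c_i$ equal to a constant $c$, which may depend on $N$. Put $n=Nc$, and let $1\le q=o(n)$ and $\lambda=(n/q)^{1/10}$. Suppose ⑥ holds with $y_{ih}=\sqrt n f_{ih}/N$, where for each $h$*

$$
N^{-1}\sum_i\{f_{ih}^4+(\hat\Pi f_h)_i^4\}=O_p(1).
$$

*Then the conclusion of Theorem 3.2 holds with the least squares residuals $e_h=y_h-\hat\Pi y_h$.*

*Proof.* Take $m_h=\hat\Pi y_h$. The fourth moments and $n\to\infty$ give the norm and Lindeberg requirements of ⑦. By (3.1), $N^{-1}\sum_i\tau_i^2\le2\lambda^2q/n$. Cauchy–Schwarz then gives $\|m_h\|_\tau^2+\|e_h\|_\tau^2=O_p(\lambda\sqrt{q/n})$. The choices $\ell=m_h$ and $x=e_h$ show that $D(m_h,e_h)=O_p\{(q/n)^{1/10}\}$. ∎

For independent subjects, second moments suffice. The next lemma is proved in Appendix A.

**Lemma 3.4.** *Assume A.1–A.3 and $Q(f^2/\pi_0)<\infty$. Then ⑦ holds for $y_i=f(X_i)/\sqrt N$ and $m_i=\Pi f(V_i)/\sqrt N$.*

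**Corollary 3.5 (Complete-data estimators).** *Assume A.1–A.3, with $\pi_0\ge\sigma>0$ and $c=\sigma/2$. Let $T_k$ be an estimator based on $k$ independent observations from $P$. Suppose $\sqrt k(T_k-\alpha_0)$ is asymptotically tight and, for each $h$,*

$$
\sqrt k(T_k-\alpha_0)h=\mathbb G_k\phi_h+o_p(1),\qquad P\phi_h=0,\quad P\phi_h^2<\infty .
$$

*Let $T(S)$ apply this estimator to the subsample. Then $\sqrt N(\tilde\alpha-\alpha_0)h=\mathbb G_N\chi_{\phi_h}+o_p(1)$. Moreover, $\sqrt N(\tilde\alpha-\alpha_0)$ converges weakly in $\ell^\infty(H)$ to the corresponding Gaussian process.*

*Proof.* Under the reference design and given $S$, the subsample is i.i.d. from $P$. Its size $M$ satisfies $M/N\to c$ in probability. Averaging over $M$ gives ⑥ with $r_N=\sqrt N$, $G_h=\mathbb G_N\phi_h$ and $y_{ih}=\phi_h(X_i)/\sqrt N$. Apply Lemma 3.4, Theorem 3.2 and the multivariate central limit theorem. ∎

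*Remark 1.* This corollary involves no estimating equation and no rate for nuisance parameters. For example, it applies to Cox regression coefficients with current status data, whenever the complete-data expansion of Huang (1996) holds. Hu lists interval censoring among the problems that the Z-estimation system does not cover.

For the two Z-theorems we use the following known result. Assume ② and ④, and let $\mathbb M_N$ be random finite measures with three properties:

- (Z1) $\sup_{\alpha,h}|(\mathbb M_N-P)\psi_{\alpha,h}|=o_p(1)$.
- (Z2) $\sqrt N(\mathbb M_N-P)(\psi_{\alpha,h}-\psi_{\alpha_0,h})=o_p(1)$ uniformly over $h$ and $\|\alpha-\alpha_0\|_H\le\delta_N$, for every $\delta_N\to0$.
- (Z3) $\sqrt N\,\mathbb M_N\psi_{\alpha_0}$ converges weakly to a tight limit.

Then any $\hat\alpha$ with $\|\mathbb M_N\psi_{\hat\alpha}\|_H=o_p(N^{-1/2})$ is consistent (Hu, 2024, Theorem 3.1). It also satisfies $\dot\Psi_0\sqrt N(\hat\alpha-\alpha_0)=-\sqrt N\,\mathbb M_N\psi_{\alpha_0}+o_p(1)$ (VW, Theorem 3.3.1).

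**Theorem 3.6 (Optimal Z-estimation without positivity).** *Under A.1–A.3 and ①–⑤,*

$$
\dot\Psi_0\sqrt N(\hat\alpha^w-\alpha_0)=-\mathbb G_N\chi_{\psi_{\alpha_0}}+o_p(1)\quad\text{in }\ell^\infty(H),
$$

*and the right side converges weakly to a tight Gaussian process.*

*Proof.* By Theorem 3.1(a), $\mathbb P_N^w$ is an average of $B$ processes, each with the law of $f\mapsto\mathbb P_N(S^0f/c)$. By the triangle inequality, a bound on an expected supremum for this i.i.d. process also holds for the average.

Products of Glivenko–Cantelli classes are Glivenko–Cantelli if they have an integrable envelope (van der Vaart and Wellner, 2000). Thus ① gives a uniform law of large numbers for $\{S^0\psi_{\alpha,h}/c\}$. The envelope makes this law hold in outer mean, which proves (Z1).

Next, $S^0f/c=(S^0\pi_0/c)(Rf/\pi_0)$, and the first factor is bounded. By ③ and the product rule, $\{S^0\psi_{\alpha,h}/c\}$ is Donsker near $\alpha_0$. A Donsker class is totally bounded in its standard deviation semimetric, and its empirical process is asymptotically equicontinuous in outer mean (VW, Corollary 2.3.12). With ⑤ this proves (Z2). It also shows that $\sqrt N\,\mathbb P_N^w\psi_{\alpha_0}$ is asymptotically tight.

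Fix $f=\psi_{\alpha_0,h}$ and take $m,e$ from Lemma 3.4. Apply the decomposition (3.8) to $N^{-1/2}\sum_iS_if(X_i)/c_i$, and average over the replicates. Given $\mathcal W$, the averaged remainder has root mean square at most $6D(m,e)$. The average of the terms $Y_h$ has second moment at most $(\|m\|^2+\|e\|^2)/B$. Hence

$$
\sqrt N\,\mathbb P_N^wf=\mathbb G_N\chi_f+o_p(1). \tag{3.9}
$$

It remains to make (3.9) uniform in $h$. Write $\chi_f=Rf/\pi_0-(R/\pi_0-1)\Pi f$. Under A.3(a), the second term ranges over a bounded subset of a finite-dimensional subspace of $L_2(Q)$. Under A.3(b), $\mathbb G_N(R\Pi f/\pi_0)$ and $\mathbb G_N\Pi f$ are the conditional expectations of $\mathbb G_N(Rf/\pi_0)$ given $(V_i,R_i)_{i\le N}$ and given $(V_i)_{i\le N}$. They inherit its equicontinuity in mean by Jensen's inequality.

In both cases $\mathbb G_N\chi_{\psi_{\alpha_0}}$ is asymptotically tight. Applying (2.1) to both processes in (3.9) makes the remainder uniform. The central limit theorem then gives (Z3). ∎

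*Remark 2.* For centered $f$, the limiting variance under A.3(b) is

$$
Pf^2+Q\Big[\frac{1-\pi_0}{\pi_0}\operatorname{Var}(f\mid V)\Big].
$$

Replacing $E(f\mid V)$ by any $a(V)$ adds $Q[\{(1-\pi_0)/\pi_0\}\{E(f\mid V)-a(V)\}^2]$. The variance is therefore never larger than that of inverse probability weighting, or of (1.1) for any choice of auxiliary variables. It is the optimal augmented variance of Robins, Rotnitzky and Zhao (1994). The same weights attain it for every $\psi$ satisfying ①–⑤.

We now return to the raking estimator. Put $\Pi_0f=Q(f\tilde V^T)(Q\tilde V\tilde V^T)^{-1}\tilde V$ and $f^\perp=f-\Pi_0f$.

**Theorem 3.7 (A sharp tail condition for raking).** *Assume A.1 and A.2. Let $\tilde V$ be fixed and bounded, with $Q\tilde V\tilde V^T$ nonsingular. Assume ①, ② and ④, and that $\sup_hP|\psi_{\alpha,h}-\psi_{\alpha_0,h}|\to0$ as $\alpha\to\alpha_0$. Assume ③ and ⑤ only for the residuals $\psi_{\alpha,h}^\perp$. Then (1.1) holds if*

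$$
t^{4/3}\Pr\{R|\tilde V|/\pi_0(V)>t\}\to0\qquad(t\to\infty). \tag{3.10}
$$

*In particular, it holds if $Q\pi_0^{-1/3}<\infty$. Conversely, if $\sup_h|Q\{\psi_{\alpha_0,h}^\perp(\gamma^T\tilde V)^2\}|>0$ for every $\gamma\ne0$, then (1.1) implies (3.10).*

*Proof.* Put $U_N=\mathbb P_N(R/\pi_0-1)\tilde V$, which is $o_p(1)$ by the law of large numbers. The calibration equation is the stationarity condition for the convex function

$$
\gamma\mapsto\mathbb P_N\{(R/\pi_0)\exp(-\gamma^T\tilde V)+\gamma^T\tilde V\}.
$$

Its gradient at zero is $-U_N$. With probability tending to one, its Hessian on the unit ball lies between two fixed positive multiples of the identity. So, with probability tending to one, $\hat\gamma$ exists, is unique, and has length within constant factors of $|U_N|$.

For centered i.i.d. $Y_i$ and $1<p<2$, we have $N^{-1/p}\sum_iY_i\to0$ in probability if and only if $t^p\Pr(|Y_1|>t)\to0$ (Kallenberg, 2002, Theorem 5.16). Thus (3.10) is equivalent to $\sqrt N|\hat\gamma|^2=o_p(1)$. It follows from $Q\pi_0^{-1/3}<\infty$, because $Q(R/\pi_0)^{4/3}=Q\pi_0^{-1/3}$.

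Property (Z1) follows from ①, Glivenko–Cantelli preservation and $\hat\gamma=o_p(1)$. Put $\chi_f^0=\Pi_0f+Rf^\perp/\pi_0$. For $f=\psi_{\alpha,h}$ with $\alpha$ near $\alpha_0$, these functions form a Donsker class. They are also continuous in $L_2(Q)$ at $\alpha_0$, uniformly in $h$.

Calibration gives $\mathbb P_N^cf=\mathbb P_N\Pi_0f+\mathbb P_N^cf^\perp$. Expanding the exponential and using the integrable envelope, we have uniformly over these $f$

$$
\mathbb P_N^cf=\mathbb P_N\chi_f^0-\hat\gamma^T\mathbb P_N\frac{Rf^\perp\tilde V}{\pi_0}+\frac12\hat\gamma^T\Big(\mathbb P_N\frac{Rf^\perp\tilde V\tilde V^T}{\pi_0}\Big)\hat\gamma+O_p(|\hat\gamma|^3).
$$

The product rule applies to the two classes involving $\tilde V$, and $Qf^\perp\tilde V=0$. Therefore

$$
\sqrt N(\mathbb P_N^c-P)f=\mathbb G_N\chi_f^0+\frac{\sqrt N}2\big\{\hat\gamma^TQ(f^\perp\tilde V\tilde V^T)\hat\gamma+o_p(|\hat\gamma|^2)\big\}+o_p(1). \tag{3.11}
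$$

Under (3.10) the middle term is $o_p(1)$. This gives (Z2), (Z3) and hence (1.1).

Conversely, suppose (1.1) holds. By ④, $\hat\alpha^c$ is root-$N$ consistent and $\sqrt NP\psi_{\hat\alpha^c}=-\mathbb G_N\chi^0_{\psi_{\alpha_0}}+o_p(1)$. Put $f=\psi_{\hat\alpha^c,h}$ in (3.11). The middle term must then be $o_p(1)$ uniformly in $h$. By $L_1$ continuity, we may replace $\hat\alpha^c$ by $\alpha_0$ in its quadratic form. The nondegeneracy assumption and compactness of the unit sphere bound the supremum of the absolute value of that form below by a positive multiple of $|\hat\gamma|^2$. Hence $\sqrt N|\hat\gamma|^2=o_p(1)$. ∎

*Remark 3.* Let $X=V$ be uniform on $(0,1)$, with $\pi_0=V^k$ for some $k>0$ and $\tilde V=1+V$. Take $\psi_\alpha=g(V)-\alpha\tilde V$, with $\alpha$ in a bounded interval around the root. Choose $g$ bounded and zero near the origin, with $Qg\tilde V=0\ne Qg\tilde V^2$. The probability in (3.10) has order $t^{-(k+1)/k}$, so (1.1) holds exactly when $k<3$.

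The last result shows that two of the remaining restrictions are needed by any method. Its proof is in Appendix B.

**Proposition 3.8 (Sharpness).**

*(a) Fix an integer $k\ge1$, and let $N=kq$ and $\pi_i=1/2$. Consider fixed populations with $q$ known groups of size $k$, where $X_i=\pm1$ is constant within groups. No estimator of the population mean has error $o_p(N^{-1/2})$ along every sequence of such populations.*

*(b) Fix a law for $V$ and a function $\pi_0>0$ with essential infimum zero. No estimator of $EX$ is root-$N$ consistent at every law under which $X$ is a square integrable function of $V$.*

In (a), the residuals on the group indicators are zero. So $q=o(n)$ in Corollary 3.3 cannot be relaxed to $q\le\epsilon n$ for any $\epsilon>0$. In (b), the variance in Remark 2 is finite. So positivity cannot be dropped from Corollary 3.5, and finiteness of that variance cannot replace ③ in Theorem 3.6.

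## 4 An example

We estimate the distribution of an expensive measurement in a small part of a cohort. The values $X_i\in\mathbb R$ are treated as fixed, so nothing is assumed about dependence between subjects. Suppose $\pi_i\ge\sigma>0$, and take $c=\sigma/2$.

### Step 1: Define Parameters

Let $J$ be a set of units identified at phase I, with $|J|\to\infty$ and $|J|=o(N)$. The target is

$$
\alpha_0h=|J|^{-1}\sum_{i\in J}1\{X_i\le h\},\qquad h\in\mathbb R.
$$

Assume that it converges uniformly to a continuous distribution function.

### Step 2: Construct Estimators

Use the phase I data to divide the cohort into groups of at least $k$ similar subjects, where $k\to\infty$ at any rate. Let $\tilde V$ list the group indicators, and take $\lambda=k^{1/10}$. Let $T(S)$ be the ordinary empirical distribution function of the $M$ subsampled units in $J$.

### Step 3: Verify Conditions

Put $r_N=\sqrt{|J|}$ and $y_{ih}=1\{i\in J\}(1\{X_i\le h\}-\alpha_0h)/r_N$. When $M>0$,

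$$
r_N\{T(S)-\alpha_0\}h=\frac{c|J|}M\sum_i(S_i/c-1)y_{ih}.
$$

Order $J$ by the values $X_i$. The sum is then the bridge of an i.i.d. partial sum process, evaluated at time $\alpha_0h$. Donsker's invariance principle and $M/|J|\to c$ give ⑥ with $G_h=0$.

Let $m_h$ replace each entry of $y_h$ by its group mean. Every unit has $\tau_i\le\lambda/\sqrt{c(1-c)k}$, and $\|y_h\|=O(1)$. Hence $D(m_h,e_h)=O(k^{-1/10})$. All entries of $m_h$ and $e_h$ are $O(1/r_N)$, so ⑦ holds.

### Step 4: Compute the Asymptotic Variances

By Theorem 3.2, $r_N(\tilde\alpha-\alpha_0)$ is asymptotically tight, and its leading term at $h$ has variance

$$
\sum_i\frac{1-\pi_i}{\pi_i}(y_{ih}-m_{ih})^2.
$$

Only variation within groups remains. Raking on a fixed number of bounded variables with a nondegenerate Gram matrix changes each weight by a factor $1+O_p(N^{-1/2})$. It therefore has no first-order effect at the rate $r_N$. The subsamples used here do not depend on $J$, so they can be drawn once and reused for other domains and estimators.

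## 5 Discussion

### 5.1 Summary

The approach separates the design from the estimator. Theorem 3.1 handles the selection probabilities and auxiliary variables in finite samples. An estimator needs to be analyzed only under the reference design, after which Theorem 3.2 supplies its calibrated expansion. For independent subjects with selection probabilities bounded below, the complete-data expansion is enough.

### 5.2 Limitation

Phase II selection must be conditionally independent, with known probabilities. The dependent designs of Saegusa and Wellner (2013) and Han and Wellner (2021) are not covered. The estimators $\tilde\alpha$ and $\hat\alpha^w$ are randomized, and the weights $w_i$ need not solve the calibration equations exactly.

The variance in Remark 2 is optimal for a given complete-data influence function. In a restricted model, another influence function may do better. The exponent $1/10$ has not been optimized, and we do not study variance estimation or numerical performance.

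## Appendix A

*Proof of Lemma 3.4.* Identify a function $g(X,V)$ with the vector $(g(X_i,V_i)/\sqrt N)_{i\le N}$, so that $E\|g\|^2=Q\omega g^2$. The functions $m=\Pi f$ and $e=f-\Pi f$ are fixed elements of $L_2(\omega Q)$. Markov's inequality and dominated convergence give the norm and Lindeberg requirements. It remains to show that $D(m,e)=o_p(1)$.

Let $\mathcal B$ consist of the bounded functions that vanish on $\{c<\delta\}$ for some $\delta>0$. It is a dense subspace of $L_2(\omega Q)$. For $x\in\mathcal B$, Cauchy–Schwarz and (3.1) give

$$
\lambda^2\|x\|_\tau^2\le C_x\lambda^2\Big(N^{-1}\sum_i\kappa_i\tau_i^2\Big)^{1/2}\le C_x\lambda^3\sqrt{q/N}\to0. \tag{A1}
$$

Since $\|\cdot\|_\tau\le\|\cdot\|$, approximation by $\mathcal B$ gives $\|m\|_\tau=o_p(1)$. Let $\ell$ be the projection of $m$ on the span of $\tilde V$ in $L_2(\omega Q)$. Under either part of A.3, $Q\omega(m-\ell)^2\to0$. As $\lambda\to\infty$, the first infimum in $D(m,e)$ is $o_p(1)$.

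For the second infimum, fix $\epsilon>0$. By (A1), it suffices to find $x\in\mathcal B$ with $Q\omega(e-x)^2<\epsilon$ and $\lambda\|\hat\Pi x\|=o_p(1)$.

Under A.3(a), $e$ lies in the closed subspace $\{x:Q\omega x\tilde V=0\}$, which has finite codimension. A dense linear subspace intersects such a subspace densely, so we may choose $x\in\mathcal B$ within it. The vector $\omega x\tilde V$ is centered and square integrable. Thus

$$
\|\hat\Pi x\|^2=(\mathbb P_N\omega x\tilde V)^T(\mathbb P_N\omega\tilde V\tilde V^T)^{-1}(\mathbb P_N\omega x\tilde V)=O_p(1/N).
$$

Under A.3(b), take $g\in\mathcal B$ close to $f$ and put $x=g-E(g\mid V)$. Then $x\in\mathcal B$ is close to $e$. Given the phase I data, its values are independent and centered. Since $\omega x^2$ is bounded and $\sum_i\omega_i|v_i|^2\le q$,

$$
E(\|\hat\Pi x\|^2\mid V_1,\dots,V_N)=\frac1N\sum_i\omega_i^2|v_i|^2E(x^2\mid V_i)\le C_x\,q/N.
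$$

In both cases $\lambda^2q/N\to0$ completes the proof. ∎

## Appendix B

*Proof of Proposition 3.8.* Both parts use random signs, in the manner of Robins and Ritov (1997).

(a) Give the groups independent fair signs. The number $K$ of groups with no selected unit satisfies $K/q\to2^{-k}$ in probability. Given the data and any randomness used by the estimator, the population mean equals a known number plus $q^{-1}$ times a sum of $K$ independent signs.

By the central limit theorem, there is $\epsilon>0$ such that the error exceeds $\epsilon N^{-1/2}$ with probability at least $1/2$ for all large $N$. For each such $N$, some fixed choice of signs has the same property.

(b) Choose disjoint sets $C_j$ with probabilities $\nu_j>0$, such that $\pi_0\le16^{-j}$ on $C_j$. For a sign sequence $b$, put

$$
X=\sum_jb_j2^{-j}\nu_j^{-1/2}1\{V\in C_j\}.
$$

Then $EX^2<\infty$ and $EX=\sum_jb_j\delta_j$, where $\delta_j=2^{-j}\nu_j^{1/2}$.

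At sample size $N_j=\lfloor16^j/(2\nu_j)\rfloor$, no unit of $C_j$ is selected with probability at least $1/2$. On this event, reversing $b_j$ leaves the data unchanged and moves the target by $2\delta_j$. Averaged over independent fair signs, the probability of an error of at least $\delta_j$ is therefore at least $1/4$.

By the reverse Fatou lemma, there is a fixed $b$ for which these probabilities have limit superior at least $1/4$. Since $\sqrt{N_j}\,\delta_j\to\infty$, the estimator is not root-$N$ consistent at that law. ∎

## References

Aden-Ali, I. (2026). Optimal online discrepancy minimization in linear time. arXiv:2607.04388.

Altschuler, D. J. and Tikhomirov, K. (2026). Online Beck–Fiala down to logarithmic sparsity. arXiv:2607.14238.

Breslow, N. E. and Wellner, J. A. (2007). Weighted likelihood for semiparametric models and two-phase stratified samples, with application to Cox regression. *Scand. J. Statist.* 34, 86–102.

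Burke, P. J. (1956). The output of a queuing system. *Oper. Res.* 4, 699–704.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* 78, 673–700.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87, 376–382.

Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* 49, 459–485.

Hinkins, S., Oh, H. L. and Scheuren, F. (1997). Inverse sampling design algorithms. *Survey Methodology* 23(1).

Hu, J. K. (2024). Z-estimation system: a modular approach to asymptotic analysis. arXiv preprint, January 2024.

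Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24, 540–568.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Liu, Y. P., Sah, A. and Sawhney, M. (2021). A Gaussian fixed point random walk. arXiv:2104.07009.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Ma, W., Wu, Z. and Zhang, Z. (2026). Integrating heterogeneous information in randomized experiments: a unified calibration framework. arXiv:2603.07055.

Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D. and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.

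Rao, J. N. K., Scott, A. J. and Benhin, E. (2003). Undoing complex survey data structures: some theory and applications of inverse sampling. *Survey Methodology* 29(2).

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Saegusa, T. and Wellner, J. A. (2013). Weighted likelihood estimation under two-phase sampling. *Ann. Statist.* 41, 269–295.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko–Cantelli and uniform Glivenko–Cantelli classes. In *High Dimensional Probability II*, 115–133. Birkhäuser.

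Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.
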